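# Predicting a Switching Sequence of Graph Labelings with Õ(θ^{9/7}) Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Pontil (2015) introduced an online problem in which a hidden labeling of one graph decides which of $K$ labelings of another graph is to be predicted. Their algorithm makes $\tilde O(K\theta)$ mistakes, where $\theta$ measures the cuts of all the labelings. This bound and its later refinements can be quadratic in $\theta$. We give a deterministic polynomial time algorithm that makes $\tilde O(\theta\min\{K,\theta^{2/7}\})$ mistakes on every pair of connected graphs. The algorithm needs no parameters and tolerates wrong labels. Its bound holds with resistance-weighted cuts in place of resistance diameters. The exponent $9/7$ is new even without graph structure, where the problem is that of learning a binary relation.

**Keywords:** online learning over graphs, long-term memory, matrix martingales, spectral certificates

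## 1. Introduction

Suppose that a learner is shown the vertices of a known graph one at a time, and must guess the binary label of each before it is revealed. The labels come from a pool of $K$ unknown labelings. On $S$ unannounced occasions the labeling in use is exchanged for another member of the pool. Let $A$ be the total complexity of the pool, which is roughly the sum of the $K$ resistance-weighted cuts. A learner with unlimited time makes only $\tilde O(A+S)$ mistakes, where $\tilde O$ hides polylogarithmic factors. The known efficient learners that remember past labelings pay about $K$ mistakes per switch.

We give an efficient learner whose number of mistakes $M$ satisfies

$$M\le \tilde O\Big(\min\big\{A+KS,\ (A+S)^{9/7}\big\}\Big). \tag{1}$$

The second term has no factor of $K$.

We obtain (1) in the general model of Herbster et al. (2015). There, each query consists of a vertex of an *observed* graph and a vertex of a *latent* graph. The latent vertex has a hidden label in $\{1,\dots,K\}$, which selects a member of the pool. The role of $S$ is played by the complexity $B$ of this latent labeling. Their main theorem gives $\tilde O(K\theta)$ mistakes for a quantity $\theta\ge A+B$. We replace the factor $K$ by $\min\{K,\theta^{2/7}\}$.

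On a mistaken trial the label is the opposite of the prediction, so the learner controls the labels of its own mistakes. Our learner makes these labels look random to a polynomial family of matrix statistics. If there were many mistakes, one of the $K$ labelings would agree with a large block of them, and some statistic would reveal that block. Statistics of familiar kinds give the exponent $4/3$. To reach $9/7$ we add a statistic that couples the early mistakes at two places in the latent graph with the later mistakes at those places.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 describes the algorithm. Section 5 states and proves the bound. Section 6 gives two applications and the limits of the result.

## 2. Related Work

The closest work is Theorem 1 of Herbster et al. (2015), which is proved for matrix winnow. Herbster et al. (2020a) generalized it to matrix completion with side information. Their bound is a quasi-dimension times a squared margin complexity, and in our model the latter can be of order $K$. Liu et al. (2020) removed a logarithmic factor from that bound.

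For switching and multitask sequences, Herbster et al. (2020b) proved a regret bound whose complexity term has the form $A+KB$, with $A$ measured by kernel norms. We regard the $A+KB$ branch of our theorem as essentially theirs. Herbster and Robinson (2019) avoid $K$ by giving up memory, and pay at every switch for the change in the cut. Each of these complexity terms can be quadratic in $\theta$.

Without graph structure, the problem is to learn a binary matrix with $p$ rows, $n$ columns and $K$ distinct rows (Goldman et al., 1993). In polynomial time one can achieve $O(Kn+p\sqrt{n\log K})$ mistakes (Goldman and Warmuth, 1995) or $\tilde O(K(n+p))$ mistakes (Herbster et al., 2016). For an explicit list of experts, Bousquet and Warmuth (2002) solved the long-term memory problem. For its analogue in online convex optimization, Assos et al. (2026) proved a conditional computational lower bound.

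We borrow several techniques.

- Replacing a graph by a line is due to Herbster et al. (2008). For random spanning trees see Cesa-Bianchi et al. (2010), and for dyadic intervals on the line see Herbster and Robinson (2019).
- Our potential comes from matrix concentration (Tropp, 2012). Foster et al. (2018) used such a potential for online matrix prediction, and Zouzias (2012) balanced matrices by a similar greedy choice of signs.
- Spectral norms, pairwise inner products and fourth moments (Barak et al., 2012) are the standard certificates that a random matrix has no small set of aligned rows. Diakonikolas et al. (2024) improved on all three for Gaussian and subgaussian matrices, using products of inner products. Their work suggested looking for a further statistic. It does not apply directly, because our matrix is sparse and its support is chosen by an adaptive adversary.
- The crossed arrangement of indices in our last statistic is familiar from tensor certificates (Hopkins et al., 2015). Its analysis uses the Rademacher–Menshov decomposition of time into dyadic windows.

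## 3. Problem

The learner knows two connected graphs: an observed graph $\mathcal G$ with $n\ge2$ vertices and a latent graph $\mathcal H$ with $p\ge2$ vertices. On trial $t$ it receives vertices $i_t$ of $\mathcal G$ and $j_t$ of $\mathcal H$, predicts $\hat y_t\in\{-1,1\}$, and then sees $y_t\in\{-1,1\}$. The number of trials with $\hat y_t\ne y_t$ is $M$.

We compare $M$ with binary labelings $\omega_1,\dots,\omega_K$ of $\mathcal G$ and a labeling $\mu$ of $\mathcal H$ with values in $\mathbb N_K:=\{1,\dots,K\}$. A mistaken trial is *noisy* if $y_t\neq\omega_{\mu(j_t)}(i_t)$. Let $E$ be the number of noisy mistakes. In the model of Herbster et al. (2015), $E=0$.

For a labeling $\omega$, let $\operatorname{cut}(\omega)$ be the number of edges whose ends have different labels. Let $\operatorname{rcut}(\omega)$ be the sum of the effective resistances of those edges. Define

$$A:=\sum_{k=1}^K\big(1+\operatorname{rcut}_{\mathcal G}(\omega_k)\big),\qquad B:=1+\operatorname{rcut}_{\mathcal H}(\mu).$$

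Let $R_{\mathcal G}$ be the largest diagonal entry of the pseudoinverse of the Laplacian of $\mathcal G$, and define $R_{\mathcal H}$ likewise. Given $K$ and

$$\theta:=8R_{\mathcal G}\sum_{k=1}^K\operatorname{cut}_{\mathcal G}(\omega_k)+4R_{\mathcal H}\operatorname{cut}_{\mathcal H}(\mu)+2\sum_{k=1}^K\Big(\frac1n\sum_i\omega_k(i)\Big)^2+2,$$

the algorithm of Herbster et al. (2015) makes $O(K\theta\log(K(n+p)))$ mistakes. An edge of $\mathcal G$ has effective resistance at most $4R_{\mathcal G}$, and similarly for $\mathcal H$. A nonconstant labeling has $\operatorname{rcut}\ge1$, while a constant $\omega_k$ contributes $2$ to $\theta$. Hence

$$K\le A\qquad\text{and}\qquad A+B\le\theta. \tag{2}$$

Throughout, $N:=np$. We write $x\lesssim y$, or $y\gtrsim x$, if $x\le C(\log N)^Cy$ for an absolute constant $C$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

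## 4. The Algorithm

The algorithm arranges its past mistakes into sparse sign matrices in polynomially many ways, and keeps statistics of each arrangement.

**Grids.** For each graph we compute the polynomial list of vertex orderings given by Lemma A.8. Fix an ordering of $\mathcal G$. For $0\le\ell\le\lceil\log_2n\rceil$, cut it into consecutive blocks of $2^\ell$ vertices, the last possibly shorter. These blocks are the *cells of level* $\ell$. Cells of $\mathcal H$ are defined in the same way. A cell is *maximal* for a labeling if the labeling is constant on it and is not constant on its parent, if it has one.

A *grid* is a choice of one listed ordering and one level for each graph. Its *rectangles* are the products $I\times J$ of a cell $I$ of $\mathcal G$ and a cell $J$ of $\mathcal H$ at the chosen levels. The first mistake made in a rectangle is an *entry* of the grid. A grid has at most $N$ entries, which we number in order of arrival.

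**Layouts.** A *layout* is a grid together with integers $1\le s\le d\le\Delta\le N$. The entries that share a cell $J$ are divided, in order of arrival, into *rows* of $d$ entries. The entries that share a cell $I$ are divided in the same way into *columns* of $\Delta$ entries. The last row or column of a cell may be incomplete.

Rows and columns are numbered in order of first appearance. Entry $a$ has row $r_a$, column $c_a$ and label $\sigma_a$. A row and a column determine a rectangle, so they share at most one entry.

The first $s$ entries of a row form its *head*, and the remaining ones form its *tail*. For $r\in\mathbb N_N$ put

$$g_r:=\sum_{a\text{ in the head of }r}\sigma_ae_{c_a},\qquad h_r:=\sum_{a\text{ in the tail of }r}\sigma_ae_{c_a}.$$

These vectors lie in $\{-1,0,1\}^N$ and have at most $d$ nonzero coordinates. Note that $h_r=0$ while $g_r$ is changing, and that $g_r$ is final once the tail begins.

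**Statistics.** A *statistic* is a matrix that is initially zero and changes only on mistakes. On a mistake with label $y$ it must change by $yX$, where the *increment* $X$ is determined by the earlier mistakes and the current pair of vertices.

For each rectangle of each grid, we keep the sum of the labels of all mistakes in it. For each layout, with $q^*:=\lceil\log_2N\rceil$, we keep

$$\begin{aligned}
Y&:=\sum_re_rg_r^{\top},\\
\gamma_{rr'}&:=g_r^\top g_{r'} &&(r\ne r'),\\
Z_c&:=\sum_{r:\,g_r(c)\neq0}e_rh_r^\top &&(c\in\mathbb N_N),\\
F_q&:=\sum_{\text{tail entries }a}\sigma_a\,e_{r_a}\big(g_{r_a}\otimes e_{c_a}\otimes e_{\lceil a/2^q\rceil}\big)^\top &&(0\le q\le q^*),\\
W&:=\sum_{r\neq r'}\gamma_{rr'}\,(e_r\otimes h_{r'})(e_{r'}\otimes h_r)^\top .
\end{aligned}$$

To see that these are statistics, consider a new entry $a$ in row $r$ and column $c$.

- If it is a head entry, then $Y$ has increment $e_re_c^\top$, and $\gamma_{rr'}=\gamma_{r'r}$ has increment $g_{r'}(c)$. The others do not change, because the tail of $r$ is empty.
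- If it is a tail entry, then $Y$ and the $\gamma$'s do not change. The increment of $Z_{c'}$ is $e_re_c^\top$ if $g_r(c')\ne0$, and zero otherwise. The increment of $F_q$ is $e_r(g_r\otimes e_c\otimes e_{\lceil a/2^q\rceil})^\top$. The increment of $W$ is $P_a+P_a^\top$, where

$$P_a:=\sum_{r'\ne r}\gamma_{rr'}\,(e_r\otimes h^{<a}_{r'})(e_{r'}\otimes e_c)^\top \tag{3}$$

and $h^{<a}_{r'}$ is the value of $h_{r'}$ just before entry $a$.

**Potential.** For a matrix $X$ let $\bar X:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Define

$$\Psi:=\sum_{T}\ \sum_{\eta:\,1/\eta\in\mathbb N_{N^4}}\operatorname{Tr}\exp\Big(\eta\bar T-\frac{\eta^2}2\sum_X\bar X^2\Big).$$

Here $T$ ranges over all the statistics that we keep, and $\sum_X$ is the sum over the past increments of $T$.

> **Algorithm 1**
>
> **Input:** the graphs $\mathcal G$ and $\mathcal H$.
>
> **Initialization:** compute the orderings and set all statistics to zero.
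>
> **For** $t=1,2,\dots$
> - Receive $(i_t,j_t)$.
> - For $y=\pm1$, compute the value $\Psi^y$ that $\Psi$ would take after a mistake on this pair with label $y$.
> - Predict $\hat y_t=1$ if $\Psi^{1}\ge\Psi^{-1}$, and $\hat y_t=-1$ otherwise.
> - Receive $y_t$. If $y_t\ne\hat y_t$, update the grids, layouts and statistics.

There are $N^{O(1)}$ statistics, each of dimension $N^{O(1)}$. So a trial takes polynomial time, and the initial potential $\Psi_0$ is $N^{O(1)}$. Exact arithmetic is unnecessary. Computing $\Psi^{\pm1}$ to within $1/(4t^2)$ adds at most $1$ to the potential over the whole run. We allow for this by setting $\lambda:=\log(\Psi_0+1)$, so that $1\le\lambda=O(\log N)$.

## 5. Main Result

**Theorem 1** *For every sequence of trials, every $K$, and all labelings $\omega_1,\dots,\omega_K$ and $\mu$, the number of mistakes of Algorithm 1 satisfies*

$$M\lesssim E+A+\min\Big\{KB,\ \ B\min\{K^{1/2},A^{2/7}\}+A^{3/7}B^{6/7}+A^{4/7}B^{5/7}\Big\}.$$

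*In particular, $M\lesssim E+(A+B)^{9/7}$ and $M\lesssim E+\theta\min\{K,\theta^{2/7}\}$.*

Proposition 2 and Lemmas 3 and 4 bound the statistics on an arbitrary sequence. Lemma 5 finds a structured block among the mistakes. The theorem follows by comparing the two.

**Proposition 2** *The following hold at all times, for every statistic $T$ that we keep and all vectors $u,v$.*

*(i) If $T$ is a scalar, then $2|T|\le\sum_XX^2+2\lambda$.*

*(ii) If $\sum_XXX^\top\preceq\rho I$ and $1\le\rho\le N^8$, then $\|Tv\|^2\lesssim\sum_X\|Xv\|^2+\rho\|v\|^2$.*

*(iii) If the increments are symmetric and $\sum_X\|X\|^2\le N^7$, then $(u^\top Tu)^2\lesssim\|u\|^2\big(\|u\|^2+\sum_X\|Xu\|^2\big)$.*

**Proof** Applying Lemma A.7 to each term of the potential gives $\frac12(\Psi^1+\Psi^{-1})\le\Psi$. On a mistake $y_t=-\hat y_t$, so the potential moves to the smaller of the two values. Thus $\Psi\le e^\lambda$ at all times, and every exponent in $\Psi$ is $\preceq\lambda I$. Evaluating this at the concatenation of $u$ and $v$ gives, for every $\eta$ in the sum,

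$$2u^\top Tv\le\frac\eta2\sum_X\big(\|X^\top u\|^2+\|Xv\|^2\big)+\frac\lambda\eta\big(\|u\|^2+\|v\|^2\big). \tag{4}$$

(i): Take $\eta=v=1$ and $u=\pm1$.

(ii): Take $1/\eta=\lceil\sqrt\rho\,\rceil$ and write $V:=\sum_X\|Xv\|^2+\rho\|v\|^2$. Then (4) gives

$$2u^\top Tv\le3\lambda\sqrt\rho\,\|u\|^2+2\lambda V/\sqrt\rho .$$

Choosing $u=Tv/(3\lambda\sqrt\rho)$ yields $\|Tv\|^2\le6\lambda^2V$.

(iii): We may assume $\|u\|=1$. Put $\rho:=1+\sum_X\|Xu\|^2\le N^8$. Taking $v=\pm u$ and $1/\eta=\lceil\sqrt\rho\,\rceil$ in (4) gives $|u^\top Tu|\le3\lambda\sqrt\rho$. ■

**Lemma 3** *The following hold at all times, in every layout and for every $z\in[-1,1]^N$.*

*(i) $\|Y\|^2\lesssim\Delta$.*

*(ii) $\gamma_{rr'}^2\lesssim\nu_{rr'}$, where $\nu_{rr'}\le d$ is the number of columns $c$ with $g_r(c)g_{r'}(c)\neq0$.*

*(iii) $\|Z_cz\|^2\lesssim d(\Delta+\|z\|^2)$.*

*(iv) $\|F_q\|^2\lesssim d^2+\Delta$.*

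*(v) $\sum_r(g_r^\top z)^2(h_r^\top z)^2\lesssim d\Delta\|z\|^2+d^2\|z\|^4$.*

**Proof** Each part is an application of Proposition 2(ii).

(i): A row has at most $d$ entries, so we may take $\rho=d\le\Delta$. A column has at most $\Delta$ entries, so $\sum_X\|Xv\|^2\le\Delta\|v\|^2$.

(ii): The squares of the increments sum to $\nu_{rr'}$. If this is zero then $\gamma_{rr'}=0$. Otherwise take $\rho=\nu_{rr'}$.

(iii): Take $\rho=d$. At most $\Delta$ rows contribute to $Z_c$, so $\sum_X\|Xz\|^2\le d\Delta$.

(iv): A row contributes at most $d$ increments, each with $XX^\top=\|g_r\|^2e_re_r^\top$. So we may take $\rho=d^2$. Write $v=\sum_{c,o}v_{c,o}\otimes e_c\otimes e_o$. Since a row meets a column at most once,

$$\sum_X\|Xv\|^2\le\sum_{c,o}\sum_r(g_r^\top v_{c,o})^2\le\|Y\|^2\|v\|^2\lesssim\Delta\|v\|^2 .$$

(v): The left side equals $\|F_{q^*}v\|^2$ for $v=z\otimes z\otimes e_1$. Again take $\rho=d^2$. For this vector, $\sum_X\|Xv\|^2\le d\|Yz\|^2\lesssim d\Delta\|z\|^2$. ■

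The next lemma is the main new estimate. It bounds the increments of $W$ by the other four statistics.

**Lemma 4** *In every layout, for every $Q\subseteq\mathbb N_N$ and $z\in[-1,1]^N$,*

$$\Big|\sum_{r,r'\in Q,\ r\ne r'}\gamma_{rr'}(h_r^\top z)(h_{r'}^\top z)\Big|\lesssim|Q|\,\|z\|\,\big(d^3\Delta+d^3\|z\|^2+d\Delta^2\big)^{1/2}.$$

**Proof** Let $w$ be the indicator vector of $Q$, and put $u:=w\otimes z$. The left side is $|u^\top Wu|$, and $\|u\|^2=|Q|\|z\|^2$. There are at most $N$ entries and $\|P_a\|_F^2\le N^4$, so Proposition 2(iii) applies to $W$. It therefore suffices to prove

$$\sum_a\big(\|P_a^\top u\|^2+\|P_au\|^2\big)\lesssim|Q|\big(d^3\Delta+d^3\|z\|^2+d\Delta^2\big), \tag{5}$$

where $a$ runs over the tail entries. Every nonzero term of (3) involves two completed heads, so its coefficient $\gamma_{rr'}$ already has its final value.

*The terms $P_a^\top u$.* Write $r=r_a$. We apply Lemma 3(ii) and (iii) at the moment just before entry $a$, when $Z_c$ has the value $Z_c^{<a}$. This gives

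$$\begin{aligned}
\|P_a^\top u\|^2&=w_r\sum_{r'\ne r}\gamma_{rr'}^2\,(z^\top h_{r'}^{<a})^2\lesssim w_r\sum_{r'\ne r}\nu_{rr'}\,(z^\top h_{r'}^{<a})^2\\
&\le w_r\sum_{c:\,g_r(c)\ne0}\|Z_c^{<a}z\|^2\lesssim w_r\,d^2(\Delta+\|z\|^2).
\end{aligned}$$

At most $d|Q|$ entries lie in rows of $Q$. Hence

$$\sum_a\|P_a^\top u\|^2\lesssim|Q|\,d^3(\Delta+\|z\|^2). \tag{6}$$

*The terms $P_au$.* For a set $O$ of entry numbers define

$$D(O):=\sum_{\text{tail entries }a'\in O}w_{r_{a'}}\sigma_{a'}\,g_{r_{a'}}e_{c_{a'}}^\top .$$

Then $D(\mathbb N_{a-1})=\sum_{r'\in Q}g_{r'}(h_{r'}^{<a})^\top$. Again write $r=r_a$. Adding and subtracting the term $r'=r$ gives

$$\|P_au\|^2=z_{c_a}^2\Big\|\sum_{r'\in Q\setminus\{r\}}\gamma_{rr'}h_{r'}^{<a}\Big\|^2\le2\|g_r^\top D(\mathbb N_{a-1})\|^2+2w_rd^3 .$$

Let $O_{q,o}:=\{a':\lceil a'/2^q\rceil=o\}$. The set $\mathbb N_{a-1}$ is a disjoint union of at most $q^*+1$ of these windows. By the Cauchy–Schwarz inequality,

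$$\|g_r^\top D(\mathbb N_{a-1})\|^2\le(q^*+1)\sum_{q,o}\|g_r^\top D(O_{q,o})\|^2 .$$

The right side depends on $a$ only through its row, and each row has at most $d$ entries. Summing over $a$ therefore gives

$$\sum_a\|P_au\|^2\lesssim d\sum_{q,o}\|YD(O_{q,o})\|_F^2+|Q|d^4 .$$

For fixed $q$, the coordinates of $F_q^\top w$ are exactly the coordinates of the matrices $D(O_{q,o})$, $o\in\mathbb N_N$. Thus $\sum_o\|D(O_{q,o})\|_F^2=\|F_q^\top w\|^2\le|Q|\|F_q\|^2$. Lemma 3(i) and (iv) now give

$$\sum_a\|P_au\|^2\lesssim|Q|\,d\Delta(d^2+\Delta)+|Q|d^4. \tag{7}$$

Since $d\le\Delta$, inequalities (6) and (7) imply (5). ■

We now bring in the labelings.

**Lemma 5** *Either $M\lesssim E+A+B$, or there are integers $m\ge A+B$ and $\kappa\in\mathbb N_K$ with $M\lesssim m$ and the following property. Put*

$$\tau:=m/A,\qquad b:=B/\kappa,\qquad\phi:=A/\kappa .$$

*In some layout with $d=\lceil m/B\rceil$ and $\Delta=\max\{d,\lceil\kappa\tau\rceil\}$, there are a set $Q$ of rows and a vector $z\in\{-1,0,1\}^N$ such that*

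$$|Q|\le15b,\qquad\|z\|^2\le15\phi,\qquad\Sigma:=\sum_{r\in Q}(g_r^\top z)(h_r^\top z)\gtrsim bd^2 .$$

**Proof** *Choosing the grid.* By Lemma A.8 we can fix orderings such that, at each level, $\mu$ has at most $4B$ maximal cells and the $\omega_k$ have at most $4A$ maximal cells in total. Call $I\times J$ a *pure rectangle of class $k$* if $J$ is maximal for $\mu$ with label $k$ and $I$ is maximal for $\omega_k$. Every pair of vertices lies in exactly one pure rectangle.

Suppose a pure rectangle contains $x$ mistakes, of which $x'$ are noisy. The sum of their labels has absolute value at least $x-2x'$, so Proposition 2(i) gives $x\le2\lambda+4x'$. If $M_0$ pure rectangles contain a mistake, it follows that $M\le2\lambda M_0+4E$. We may assume $M>8E$, and then $M\lesssim M_0$.

There are $O(\log^2N)$ pairs of levels. So some grid has $\gtrsim M$ entries in pure rectangles. Fix this grid and let $m\le\min\{M,N\}$ be its total number of entries. Then $M\lesssim m$, and we may assume $m\ge A+B$.

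*Choosing the class.* Let $m_k$ be the number of entries in pure rectangles of class $k$. Group the classes with $m_k\geq1$ according to $\lfloor\log_2m_k\rfloor$, and take the group with the largest total. If it has $\kappa$ members, then each of them has $m_k\gtrsim m/\kappa$. Define $d$ and $\Delta$ as in the statement. Since $\kappa\le A$, we have $d\le\Delta\le m\le N$. The rows and columns are now determined.

Let $Q_k$ be the set of rows whose cell is maximal for $\mu$ with label $k$. Let $U_k$ be the set of columns whose cell is maximal for $\omega_k$. The $m_k$ entries of class $k$ are exactly those with row in $Q_k$ and column in $U_k$. Let $E_k$ be the number of these that are noisy.

Each cell has at most one incomplete row or column. Summing over the group therefore gives

$$\sum_k|Q_k|\le4B+\frac md\le5B,\qquad\sum_k|U_k|\le4A+\frac{\kappa m}\Delta\le5A,\qquad\sum_kE_k\le E .$$

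In each sum, fewer than $\kappa/3$ terms exceed three times the average. So some $k$ in the group has $|Q_k|\le15b$, $|U_k|\le15\phi$ and $E_k\le3E/\kappa$. Set $Q:=Q_k$. For $c\in U_k$ let $z_c$ be the value of $\omega_k$ on the cell of $c$, and let $z_c:=0$ otherwise.

*Choosing the head length.* Let $x_r$ be the number of entries of class $k$ in row $r\in Q$. Let $x_r(s)$ be the number of them among the first $s$ entries of the row. Without noise we would have $\Sigma=\sum_{r\in Q}x_r(s)(x_r-x_r(s))$. Each noisy entry of class $k$ changes $\Sigma$ by at most $2d$.

As $s$ runs through $\mathbb N_d$, the count $x_r(s)$ takes each of the values $1,\dots,x_r$. Using this and convexity,

$$\sum_{s=1}^d\sum_{r\in Q}x_r(s)\big(x_r-x_r(s)\big)\ge\sum_{r\in Q}\frac{x_r^3-x_r}6\ge\frac16\Big(\frac{m_k^3}{|Q|^2}-m_k\Big).$$

Choose an $s$ for which the inner sum on the left is at least its average. We have $m_k\gtrsim m/\kappa\ge bd/2$ and $m_k\le d|Q|\le15bd$. Hence

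$$bd^2\lesssim\frac{m_k^3}{d|Q|^2}\le6\Sigma+15b+\frac{36\,dE}\kappa .$$

If the second term on the right is the largest, then $d\lesssim1$ and $M\lesssim Bd\lesssim B$. If the third is the largest, then $M\lesssim Bd\lesssim E$. Otherwise $\Sigma\gtrsim bd^2$. ■

**Proof of Theorem 1** Both arguments of the outer minimum are at least $B$. So we may assume the second alternative of Lemma 5. Then

$$M\lesssim m=A\tau\le Bd\le 2m\qquad\text{and}\qquad\phi\le bd/\tau .$$

If a step below yields $\tau\lesssim1$, then $M\lesssim A$ and the proof is complete. We discard such cases as they arise.

Let $\xi:=\sum_{r\in Q}(h_r^\top z)\,g_r$. Since $\xi^\top z=\Sigma$,

$$\|\xi\|^2\ge\frac{\Sigma^2}{\|z\|^2}\gtrsim\frac{b^2d^4}\phi\ge bd^3\tau. \tag{8}$$

Expanding the square and using $|h_r^\top z|\le d$ and $\|g_r\|^2\le d$, we also have

$$\|\xi\|^2\le15bd^3+\sum_{r,r'\in Q,\ r\ne r'}\gamma_{rr'}(h_r^\top z)(h_{r'}^\top z). \tag{9}$$

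*Step 1.* By Lemma 3(i), $\|\xi\|^2\le\|Y\|^2|Q|d^2\lesssim\Delta bd^2$. With (8) this gives $d\tau\lesssim\Delta$. If $\Delta=d$ then $\tau\lesssim1$. Otherwise

$$\Delta\le2\kappa\tau,\qquad\phi\Delta\le2Bd,\qquad\kappa\gtrsim d. \tag{10}$$

Thus $M\lesssim Bd\lesssim KB$, which is the first branch of the minimum.

*Step 2.* By Lemma 3(ii), the sum in (9) is $\lesssim b^2d^{5/2}$. Comparing with (8), either $\tau\lesssim1$ or

$$b\gtrsim d^{1/2}\tau. \tag{11}$$

*Step 3.* By the Cauchy–Schwarz inequality, Lemma 3(v) and (10),

$$bd^4\lesssim\frac{\Sigma^2}{|Q|}\lesssim d\Delta\phi+d^2\phi^2\lesssim\kappa bd^2+\frac{b^2d^4}{\tau^2}.$$

Suppose the first term on the right is the larger. Then $\kappa\gtrsim d^2$, so $d\lesssim K^{1/2}$. By (11) we also have $B=\kappa b\gtrsim d^{5/2}\tau\gtrsim d^{7/2}B/A$, so $d\lesssim A^{2/7}$. Hence $M\lesssim B\min\{K^{1/2},A^{2/7}\}$, as required. In the remaining case,

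$$b\gtrsim\tau^2. \tag{12}$$

*Step 4.* Now bound the sum in (9) by Lemma 4 and compare with (8). Either $\tau\lesssim1$ or, after squaring and using (10),

$$d^6\tau^2\lesssim d^3\phi\Delta+d^3\phi^2+d\phi\Delta^2\lesssim Bd^4+\frac{b^2d^5}{\tau^2}+B\kappa\tau d^2. \tag{13}$$

Consider which of the three terms on the right is the largest.

- If it is the first, then $B\gtrsim d^2\tau^2\ge d^{3/2}\tau^2$.
- If it is the second, then $b\gtrsim d^{1/2}\tau^2$. By (10), $B=\kappa b\gtrsim d^{3/2}\tau^2$.
- If it is the third, then $B\kappa\gtrsim d^4\tau$. By (12), $B^2=B\kappa b\gtrsim d^4\tau^3$.

Substitute $d\ge m/B$ and $\tau=m/A$. The first two cases give $m^7\lesssim A^4B^5$, and the third gives $m^7\lesssim A^3B^6$. This proves the second branch of the minimum. The two simplified bounds follow from the main bound and (2). ■

## 6. Discussion

We apply Theorem 1 to the two examples of Herbster et al. (2015), and then say what remains open.

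### 6.1 Uniform Multitask Prediction

Suppose that each of $p$ tasks uses one of $K$ labelings of $\mathcal G$, and let $\mathcal H$ be the clique on the tasks. The effective resistances of the edges of a connected $p$-vertex graph sum to $p-1$. So $B\le p$, and without noise

$$M\lesssim\min\big\{A+Kp,\ (A+p)^{9/7}\big\}.$$

For the same reason $A\le Kn$. A binary relation with $K$ row types is therefore learned in polynomial time with $\tilde O((Kn+p)^{9/7})$ mistakes. For example, take $n=K^2$ and $p=K^3$. The bounds of Goldman and Warmuth (1995) and Herbster et al. (2016) are then both of order $K^4$, while ours is of order $K^{27/7}$, all up to logarithms.

### 6.2 Switching

**Corollary 6** *Suppose the labels come from a sequence that switches at most $S$ times among $\omega_1,\dots,\omega_K$. A deterministic algorithm that is given only $\mathcal G$ satisfies (1), with a hidden factor polylogarithmic in $n(A+S)$. Its time per trial is polynomial in $n$, $K$ and $S$.*

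**Proof** Work in phases with $p=2,4,8,\dots$. In each phase, restart Algorithm 1 with the $p$-vertex path as the latent graph, and discard the correctly predicted trials. As in Herbster et al. (2015), the latent vertex advances only on mistakes: $j_t$ is one plus the number of mistakes so far in the phase. The phase ends at its $p$-th mistake.

Let $\mu(j)$ be the index of the labeling in use at the $j$-th mistake of the phase, extended constantly over unused vertices. Then $E=0$ and $B\le S+1$. Let $U$ be the minimum in (1). By Theorem 1, a completed phase has $p\le CU\log^C(np)$ for an absolute constant $C$. This forces $p=O(U\log^C(nU))$. The total number of mistakes is at most four times the last completed value of $p$, or at most $2$ if no phase is completed. ■

For a comparison, let $\mathcal G$ be a balanced binary tree, let each labeling have cut $K$, and let $S=K^2$. In the worst case, the switching complexity terms of Herbster et al. (2015, 2020a, 2020b), Liu et al. (2020) and Herbster and Robinson (2019) are all of order $K^3$, up to logarithms. Corollary 6 gives $\tilde O(K^{18/7})$.

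### 6.3 Final Remarks

Theorem 1 lowers the worst-case exponent of $\theta$ from $2$ to $9/7$. It also removes the need to know $K$ and $\theta$, which Herbster et al. (2015) noted as a shortcoming of their bound.

The gain is for large pools. When $A$ and $B$ are comparable and $K\le A^{2/7}$, the bound has the known form $A+KB$. Our logarithmic factors are larger than those of matrix winnow, and the running time is a polynomial of high degree.

We prove no lower bound and do not claim that $9/7$ is optimal. The first term of (13) alone would correspond to $A^{1/2}B^{3/4}$ mistakes, that is, to the exponent $5/4$. Whether this can be attained in polynomial time remains open.

## Appendix A. Auxiliary Results

The first lemma is standard (see Tropp, 2012).

**Lemma A.7** *For symmetric matrices $H$ and $X$,*

$$\frac12\sum_{y=\pm1}\operatorname{Tr}\exp\big(H+yX-X^2/2\big)\le\operatorname{Tr}\exp H .$$

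**Proof** Lieb's theorem (Lieb, 1973, Theorem 6) states that, for symmetric $H'$, the map $Z\mapsto\operatorname{Tr}\exp(H'+\log Z)$ is concave on positive definite matrices. Take $H'=H-X^2/2$ and $Z=e^{\pm X}$. The left side is then at most $\operatorname{Tr}\exp(H'+\log\cosh X)$. Finally, $\log\cosh X\preceq X^2/2$, and $\operatorname{Tr}\exp$ is monotone. ■

The second lemma is a deterministic form of linearization by a random spanning tree.

**Lemma A.8** *Given a connected $n$-vertex graph, one can compute in polynomial time at most $n^2$ vertex orderings with the following property. For any labelings $f_1,\dots,f_K$, over any label set, there is an ordering in the list such that, at every level, the numbers of maximal cells of $f_1,\dots,f_K$ sum to at most $K+4\sum_k\operatorname{rcut}(f_k)$.*

**Proof** By Kirchhoff's theorem, the effective resistance of an edge is the probability that it belongs to a uniformly random spanning tree. The vector of edge resistances is thus a rational point of the spanning tree polytope, and it is computable in polynomial time.

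Suppose that linear functions can be optimized over a rational polytope in polynomial time. Then any rational point of it can be written, in polynomial time, as a convex combination of affinely independent vertices (Grötschel et al., 1988, Theorem 6.5.11). Here this gives at most $n^2$ spanning trees. For each, list the vertices in the order in which a depth-first traversal first visits them.

By averaging, one of these trees has $\sum_k\operatorname{cut}_{\rm tree}(f_k)\le\sum_k\operatorname{rcut}(f_k)$. Its traversal crosses each edge twice, so $f_k$ changes value at most $2\operatorname{cut}_{\rm tree}(f_k)$ times along the ordering.

The top level has a single cell. At any other level, the parent of a maximal cell contains a change of value. Parents are disjoint and have at most two children. So $f_k$ has at most $1+4\operatorname{cut}_{\rm tree}(f_k)$ maximal cells at each level. ■
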